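# Sharp depth and width requirements for neural network approximation of Fisher–KPP fronts

Claude

*Autonomous unpublished manuscript*

## Abstract

A localized population governed by the Fisher–KPP equation develops a curved front whose radius grows like the time $t$ and whose thickness stays bounded. We determine, up to one logarithmic factor, which ReLU architectures can approximate this solution uniformly to a fixed accuracy. In dimension $d\ge2$, the threshold for hidden layers of widths $n_1,\dots,n_\ell$ is
$$(n_1\cdots n_{\ell-1})^2\,n_\ell^{1/\beta}\approx t,\qquad \beta=\max\{1/2,\ d-2\}.$$
No bound on the weights is assumed.

In particular, for $d\ge3$ two-layer networks need $t^{d-2+o(1)}$ neurons, three-layer networks need $t^{(d-2)/(2d-3)+o(1)}$, and every further layer lowers the exponent again. A version with constants independent of $d$ shows that two-layer networks with any continuous activation suffer the curse of dimensionality on this solution, whereas three-layer ReLU networks do not.

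## 1 Introduction

The Fisher–KPP equation $u_t=\Delta u+u(1-u)$ is a basic model of invasion, used for spreading populations and for tumors. The main difficulty in approximating its solutions is the front, which becomes thin compared with the invaded region. At time $t$ the ratio of radius to thickness is of order $t$.

Feng [1] applies universal approximation to this equation, using two-layer networks on the line and three-layer networks in the plane. That paper asks what happens in higher dimensions, and whether narrower or shallower networks would suffice. Its grid construction uses of order $t^d$ neurons on a domain containing the front. It does not show whether the third layer is needed.

We answer these questions for a spreading solution, at every depth and in every dimension. The least number of neurons that achieves a fixed uniform error $\epsilon<1/2$ is $t^{e+o(1)}$, with the following exponents $e$ (Theorems 1 and 2).

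| | two layers | three layers | four layers | $\ell$ hidden layers |
|---|---|---|---|---|
| $d=2$ | $1/2$ | $1/4$ | $1/6$ | $\frac1{2\ell}$ |
| $d=3$ | $1$ | $1/3$ | $1/5$ | $\frac1{2\ell-1}$ |
| $d\ge4$ | $d-2$ | $\frac{d-2}{2d-3}$ | $\frac{d-2}{4d-7}$ | $\frac{d-2}{2(\ell-1)(d-2)+1}$ |

The exponent $d-2$ does not come from counting linear pieces, since a polytope with about $t^{(d-1)/2}$ facets already follows the front. It arises because a neuron placed to fit one facet also acts along the rest of its hyperplane. For $d\ge4$, suppressing these unwanted contributions is the dominant cost.

Theorem 3 makes the dependence on $d$ explicit. At a time of order $d^2\log d$, two layers need exponentially many neurons, while three layers need $O(d^{5/2}\sqrt{\log d})$.

## 2 Related works

Two-layer networks with a nonpolynomial activation are universal on compact sets, by Leshno et al. [2]. In 1993 Barron [3] obtained rates by sampling an integral representation, a method we use in our constructions. Ongie et al. [4] described such representations through the Radon transform. Mao, Siegel and Xu [5] prove nearly optimal rates on Sobolev classes. For the front, the rates on uniform smoothness classes give only $t^d$ neurons. Petersen and Voigtlaender [6] treat curved discontinuities in $L^p$, $p<\infty$. Hutzenthaler et al. [7] show that deep networks avoid the curse of dimensionality for semilinear heat equations over a fixed time interval.

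Logan and Shepp [8] and Petrushev [9] developed the orthogonal expansion of ridge functions on a ball. Oskolkov [10] and Konovalov, Leviatan and Maiorov [11] used it to compare ridge and polynomial approximation of radial functions in $L^2$. This is the closest precedent for Lemma 2. Those comparisons give no growing lower bound at fixed accuracy here, because the front occupies a vanishing fraction of the volume.

Cheang and Barron [12] approximated balls efficiently by thresholding the output of one hidden layer. In 2016 Eldan and Shamir [13] separated two layers from three exponentially, using a measure of unbounded support. Safran and Shamir [14] extended this to the indicator of a ball, at an accuracy polynomially small in $d$. Daniely [15] and Safran, Reichman and Valiant [16] proved separations on bounded sets under bounds on the weights. Safran, Eldan and Shamir [17] showed that radial functions on the unit ball with bounded Lipschitz constant give no such separation at fixed accuracy. In 2026 Safran [18] obtained an exponential hierarchy between consecutive depths for specially constructed targets.

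We borrow the sawtooth construction of the square from Telgarsky [19] and Yarotsky [20]. Removing a layer by passing to a region where it is affine is also a known device; see [18]. To our knowledge, the matching exponents above are new even for a smoothed indicator of a ball. The main new ingredients are the frequency estimate in Lemma 1 and a construction that attains the resulting bound at every depth.

## 3 Problem Setup

### 3.1 Networks and domain

A network of widths $(n_1,\dots,n_\ell)$ is a function $A_{\ell+1}\circ(\cdot)_+\circ A_\ell\circ\dots\circ(\cdot)_+\circ A_1$ from $\mathbb R^d$ to $\mathbb R$. Here the $A_j$ are arbitrary affine maps, and $A_j$ takes values in $\mathbb R^{n_j}$ for $j\le\ell$. As in [1], we say that it has $\ell+1$ layers.

A *ridge sum with $n$ terms*, $n\ge1$, is a function $\sum_{i=1}^n g_i(\theta_i\cdot x)$ with unit vectors $\theta_i$ and arbitrary continuous $g_i$. This includes all two-layer networks of width $n$ with a continuous activation.

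We write $B_\rho$ for the ball of radius $\rho$ about the origin, and set
$$Q_t=[-3t,3t]^d,\qquad \alpha=\frac{d-1}2,\qquad \beta=\max\Big\{\frac12,\,d-2\Big\},$$
$$\mathcal C(n_1,\dots,n_\ell)=(n_1\cdots n_{\ell-1})^2\,n_\ell^{1/\beta}.$$
Note that $\alpha\le\beta$.

### 3.2 Approximation tools

The following three lemmas are proved in the Appendix. The first says that a ridge sum occupies few frequencies, even when it is controlled only on a bounded set.

**Lemma 1.** *Let $h$ be a ridge sum with $n$ terms. There is a function $a\ge0$ on $\mathbb R^d$ such that*
$$\int_{|\xi|\le A}a\le C_d\,nA\quad(A\ge1),$$
*and, for every $\tau\in C_c^\infty(\mathbb R^d)$,*
$$\Big|\int h\tau\Big|^2\le\int_{\operatorname{supp}\tau+B_{1/4}}h^2\ \cdot\int a\,|\hat\tau|^2 .$$

The second is a radial counterpart with explicit dependence on the dimension.

**Lemma 2.** *Let $d\ge3$, and let $h$ be a ridge sum with $n$ terms such that $|h|\le2$ on $B_1$. Let $\bar h(s)$ be its mean over the sphere $|x|^2=s$. For every integer $m\ge1$ there is a polynomial $P$ of degree at most $m$ with*
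$$\sup_{[1/9,\,3/4]}|\bar h-P|^2\le n\,(C_0d/m)^{d-2},$$
*where $C_0$ is an absolute constant.*

The third supplies the neurons for our constructions. For $\kappa\in[0,1]$, $\nu>0$ and smooth $g$ vanishing near $+\infty$, put
$$I_\kappa^\nu g(s)=\frac1{\Gamma(\nu)}\int_0^\infty g(s+r)\,r^{\nu-1}e^{-\kappa r}\,dr,\qquad I^0_\kappa g=g.$$
These operators satisfy $I_\kappa^\nu I_\kappa^{\nu'}=I_\kappa^{\nu+\nu'}$ and $I_\kappa^1=(\kappa-\partial_s)^{-1}$.

A *profile* is a function $G=k*G_0$, where $k$ is the normalized indicator of an interval, $G_0$ is smooth, $G_0'$ has compact support, and $G_0$ vanishes near $+\infty$. Every continuous function on $[-\infty,\infty]$ that vanishes at $+\infty$ is a uniform limit of profiles.

**Lemma 3.** *Let $G$ be a profile. There are constants $C,s_0$, with $\operatorname{supp}G'\subset[-s_0,s_0]$, such that for every $\kappa\in[0,1]$ there is a random continuous piecewise linear function $\mathbf g$ with the following properties.*

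1. *$\mathbb E\mathbf g$ is smooth and $I_\kappa^\alpha\,\mathbb E\mathbf g=G$.*
2. *$|\mathbf g|+|\mathbf g'|\le C$, and $\mathbf g=0$ on $[s_0,\infty)$.*
3. *The expected number of breakpoints is at most $C$. For $S\ge1$, the expected number in $(-\infty,-S]$ is at most $CS^{-1/2}$.*
4. *Let $T\ge1$, $\kappa\le1/T$ and $\sigma\in\mathbb R$. Let $r\ge0$ be a random variable independent of $\mathbf g$. Suppose that its density on $\{r\le s_0-\sigma\}$ is at most $C_1(Tr)^{-1/2}$ if $d=2$, and at most $C_1/T$ if $d\ge3$. Then $X=T^\alpha\mathbf g(\sigma+r)$ satisfies $|X|\le CT^\beta$ and $\mathbb EX^2\le C(1+C_1)T^\beta$.*

Such a function $\mathbf g$ is a constant plus one ReLU neuron per breakpoint. For a variable $X$ with the bounds in item 4, Bernstein's inequality shows that the mean $\bar X$ of $N$ independent copies satisfies
$$\mathbb P(|\bar X-\mathbb EX|>\epsilon)\le2\exp(-c_\epsilon N/T^\beta).\tag{1}$$

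### 3.3 Reaction–diffusion equation

After rescaling space and time, the homogeneous equation is
$$u_t=\Delta u+u(1-u)\quad\text{in }(0,\infty)\times\mathbb R^d,\qquad u(0,\cdot)=u_0.\tag{2}$$
Let $U$ be the traveling wave of speed $2$, which decreases from $1$ to $0$. Put
$$R=R(t)=2t-\tfrac{d+2}2\log t.$$
We use the following theorem of Roquejoffre, Rossi and Roussier-Michon [21]. Under the assumptions below, there is a Lipschitz function $\zeta$ on $S^{d-1}$ such that
$$\sup_{x\ne0}\big|u(t,x)-U\big(|x|-R+\zeta(x/|x|)\big)\big|\longrightarrow0\qquad(t\to\infty).\tag{3}$$

### 3.4 Assumptions

- The dimension is $d\ge2$.
- The datum $u_0$ is continuous, and $\mathbf 1_{B_{R_1}}\le u_0\le\mathbf 1_{B_{R_2}}$ for some $0<R_1<R_2$.
- Unless stated otherwise, the positive constants $c,C$ may depend on $d,\ell,u_0$ and the accuracy. They never depend on $t$, the widths or the weights.

## 4 Theoretical Analysis of depth and width

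We begin with three lemmas on a model interface. Let
$$\mathcal X=\{(y,z)\in\mathbb R^{d-1}\times\mathbb R:\ |y|\le1,\ |z|\le1\}.$$
Fix positive constants $\gamma,c_0,K_3,K_4,\dots$. A smooth function $\Phi$ on $\{|y|\le1\}$ is *admissible* if
$$\Phi(0)=0,\qquad\nabla\Phi(0)=0,\qquad c_0I\le D^2\Phi\le I,\qquad|D^j\Phi|\le K_j\quad(j\ge3).$$
A function $h$ *resolves $\Phi$ with margin $w$* if $|h|\le2$ on $\mathcal X$ and, within $\mathcal X$,
$$h\ge\tfrac12+\gamma\ \text{ where }z\ge\Phi(y)+w,\qquad h\le\tfrac12-\gamma\ \text{ where }z\le\Phi(y)-w.$$
Constants in the lower bounds may also depend on $\gamma,c_0$ and the $K_j$.

**Lemma 4.** *Suppose that a network of widths $(n_1,\dots,n_\ell)$ resolves an admissible function with margin $w$. Then a network of widths $(n_2,\dots,n_\ell)$ resolves an admissible function with margin $Cn_1^2w$. For $\ell=1$, the new network is an affine function.*

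**Proof of Lemma 4.** For $|y_0|\le1/2$ and $\delta\le1/4$, the affine map
$$\Lambda(y,z)=\big(y_0+\delta y,\ \Phi(y_0)+\delta\nabla\Phi(y_0)\cdot y+\delta^2z\big)$$
sends $\mathcal X$ into itself. If $h$ resolves $\Phi$ with margin $w$, then $h\circ\Lambda$ resolves the admissible function
$$\delta^{-2}\big(\Phi(y_0+\delta y)-\Phi(y_0)-\delta\nabla\Phi(y_0)\cdot y\big)$$
with margin $w/\delta^2$.

We claim that, for small $\delta$, a given affine function $p\cdot y+qz+b$ changes sign on $\Lambda\mathcal X$ only for $y_0$ in a set of measure at most $C\delta$. If $q=0$, this set lies in a slab of width $2\delta$.

Otherwise normalize $q=1$ and put $F(y)=p\cdot y+\Phi(y)+b$. A sign change forces
$$|F(y_0)|\le\delta|\nabla F(y_0)|+\delta^2.$$
The set where $|\nabla F|\le8d\delta$ has diameter at most $16d\delta/c_0$, and hence measure at most $C\delta$.

At any other such point $y_0$, put $\delta'=2\sqrt d\,\delta$. For the largest partial derivative we have
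$$|F(y_0)|\le\delta'|\partial_iF(y_0)|,\qquad|\partial_iF(y_0)|\ge4\delta'.$$
Since $|\partial_i^2F|\le1$, the function $F$ has a zero within distance $2\delta'$ of $y_0$ on the line in direction $e_i$. By strict convexity, it has at most two zeros on each line. Fubini's theorem proves the claim.

Take $\delta=c/n_1$. Then there is a $y_0$ for which no first-layer preactivation changes sign on $\Lambda\mathcal X$. The first layer is affine there and can be absorbed into the next affine map. ∎

**Lemma 5.** *Let $d\ge3$. If a ridge sum with $n$ terms resolves an admissible $\Phi$ with margin $w$, then $w\ge c\,n^{-1/(d-2)}$.*

**Proof of Lemma 5.** We may assume $w\le1/8$. Fix a smooth probability density supported in $\{|y|\le1/8\}$, and let $\mu$ be its image under $y\mapsto(y,\Phi(y))$. The stationary phase estimate for hypersurfaces of nonvanishing curvature [22, Ch. VIII] gives
$$|\hat\mu(\xi)|\le C(1+|\xi|)^{-(d-1)/2},$$
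uniformly over admissible $\Phi$.

Fix an even $K\in C_c^\infty(B_{1/8})$ with integral $1$ and vanishing moments of orders $1,\dots,d$. Then $|1-\hat K(\xi)|\le C\min(1,|\xi|^d)$. For $m\ge1$ and $|s|\le1/8$, put $K_m=m^dK(m\,\cdot)$ and
$$H(s)=\int h(x+se_d)\,d\mu(x),\qquad H_m(s)=\int(h*K_m)(x+se_d)\,d\mu(x).$$
Since $|h|\le2$ on $\mathcal X$, we have $|H_m'|\le Cm$.

For $M\ge m$ we can write $H_M(s)-H_m(s)=\int h\tau$. Here $\tau$ is smooth, $\operatorname{supp}\tau+B_{1/4}\subset\mathcal X$, and
$$|\hat\tau(\xi)|\le C(1+|\xi|)^{-(d-1)/2}\min\big(1,(|\xi|/m)^d\big).$$
Apply Lemma 1, split the frequency integral into dyadic shells, and let $M\to\infty$. Since $d\ge3$,
$$|H(s)-H_m(s)|^2\le C\sum_{A=1,2,4,\dots}nA\cdot A^{1-d}\min\big(1,(A/m)^{2d}\big)\le Cn\,m^{2-d}.$$
It follows that
$$2\gamma\le H(w)-H(-w)\le Cmw+C\sqrt{n\,m^{2-d}}.$$
Choose $m=C'n^{1/(d-2)}$ so that the last term is at most $\gamma$. This gives the claim. ∎

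The next lemma shows that the exponent in Lemma 5 is attained. Its extra variable $W$ will allow us to pass from a paraboloid to a sphere.

**Lemma 6.** *Let $G$ be a profile with $0\le G\le1$, and let $\epsilon\in(0,1)$. There is $\eta\in(0,1)$ with the following property. For every $T\ge1$ there is a two-layer network $H$ on $\mathbb R\times\mathbb R^{d-1}\times\mathbb R$, with at most $CT^\beta\log(2T)$ neurons, such that*
$$\big|H(Z,Y,W)-G\big(Z-|Y|^2/W\big)\big|\le\epsilon$$
*whenever $Z\in\mathbb R$, $|Y|^2\le T$ and $1\le W\le1+\eta$. Moreover, for some constant $C_H$, the network vanishes at every point with $Z\ge C_H(1+|Y|+|W|)$.*

**Proof of Lemma 6.** Put $\eta=\epsilon/(3(\alpha+1))$ and $\kappa=\eta/T$, and take $\mathbf g$ from Lemma 3. Let $p\in\mathbb R^{d-1}$ be independent of $\mathbf g$, with density $(\kappa/\pi)^\alpha e^{-\kappa|p|^2}$. Define the random two-layer network
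$$X=\kappa^{-\alpha}\,\mathbf g\big(Z-2p\cdot Y+W|p|^2\big).$$
The argument of $\mathbf g$ equals $\sigma+r$, where
$$y=Y/\sqrt W,\qquad\sigma=Z-|y|^2,\qquad r=|\sqrt W\,p-y|^2.$$

*The mean.* Put $\kappa'=\kappa/W$. The density of $r$ is
$$\frac{\kappa'^{\,\alpha}}{\Gamma(\alpha)}\,r^{\alpha-1}e^{-\kappa'r-\kappa'|y|^2}\int_{S^{d-2}}e^{2\kappa'\sqrt r\,\omega\cdot y}\,d\omega,\tag{4}$$
where $d\omega$ is normalized. Both the last integral and $e^{(\kappa-\kappa')r}$ are power series in $r$ with nonnegative coefficients and constant term $1$.

Thus (4) is a mixture of Gamma densities of rate $\kappa$ and shapes $\alpha+j$, $j\ge0$. Its weights $\pi_j$ satisfy
$$\pi_0=W^{-\alpha}e^{-\kappa'|y|^2}\ge1-(\alpha+1)\eta.$$
By Lemma 3(1),
$$\mathbb EX=\sum_{j\ge0}\pi_j\,\kappa^jI_\kappa^jG(\sigma).$$
Each function $\kappa^jI_\kappa^jG$ is an average of translates of $G$, so it takes values in $[0,1]$. Hence $|\mathbb EX-G(\sigma)|\le\epsilon/3$.

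*Sampling.* The density (4) is at most $C\kappa^\alpha r^{\alpha-1}e^{-\kappa r/4}$. Therefore Lemma 3(4) applies with $1/\kappa$ in place of $T$.

Let $H$ be the mean of $N=\lceil C_2T^\beta\log(2T)\rceil$ independent copies of $X$, and put $S=C_3(NT)^2\ge s_0$. By Markov's inequality we can fix $C_3$, independently of $C_2$, so that the following hold together with probability at least $1/2$:

- the sampled functions have at most $C_3N$ breakpoints in total;
- no breakpoint lies in $(-\infty,-S]$;
- every sampled vector satisfies $|p|^2\le S$.

On this event, both $H$ and $G(\sigma)$ are independent of $Z$ on each of the half-lines $\pm Z\ge5S$. On the remaining compact parameter set, their difference has Lipschitz constant at most $(2NT)^C$. It therefore suffices to have $|H-\mathbb EX|\le\epsilon/3$ on a deterministic net of $(2NT)^C$ points. By (1), this fails with probability less than $1/2$ when $C_2$ is large.

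The last assertion holds because every sampled function vanishes on $[s_0,\infty)$. ∎

### 4.1 Lower bound at every depth

**Theorem 1.**

*(a) If a network of widths $(n_1,\dots,n_\ell)$ resolves an admissible function with margin $w$, then $\mathcal C(n_1,\dots,n_\ell)\ge c/w$.*

*(b) Let $u$ solve (2), and let $0<\epsilon<1/2$. For all large $t$, every network $h$ with $\sup_{Q_t}|h-u(t,\cdot)|\le\epsilon$ satisfies*
$$(n_1\cdots n_{\ell-1})^2\,n_\ell^{1/\beta}\ge c\,t.$$

*For $d\ge3$, both statements allow arbitrary continuous activations in the last hidden layer.*

**Proof of Theorem 1.** (a) If $d\ge3$, apply Lemma 4 to the first $\ell-1$ hidden layers. Its proof does not use the activations of later layers. We obtain a ridge sum with $n_\ell$ terms and margin $C(n_1\cdots n_{\ell-1})^2w$. Lemma 5 gives the claim.

If $d=2$, apply Lemma 4 to all $\ell$ hidden layers. We obtain an affine function with margin $w'=C(n_1\cdots n_\ell)^2w$. It is bounded by $2$ on $\mathcal X$, so its slope in $z$ is at most $2$. Hence $w'\ge\min(1,\gamma/2)$.

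(b) Use the coordinates $x=(Ry/4,\,-R+Rz/4)$, which map $\mathcal X$ into $Q_t$. The sphere $|x|=R$ becomes the graph of
$$\Phi(y)=4-\sqrt{16-|y|^2},$$
which is admissible with $c_0=1/4$. On $\mathcal X$ we have $\partial_z|x|\le-R/8$.

Put $\gamma=(1/2-\epsilon)/2$. By (3), for large $t$ we have $u\ge1-\gamma$ on $\{|x|\le R-C\}$ and $u\le\gamma$ on $\{|x|\ge R+C\}$. Thus $h$ resolves $\Phi$ with margin $8C/R$, and (a) applies. ∎

Part (a) does not use the equation. It applies equally in a heterogeneous medium, wherever a thin front follows a smooth, uniformly convex piece of hypersurface.

### 4.2 Matching construction

**Theorem 2.** *Let $u$ solve (2), and let $\epsilon>0$ and $\ell\ge1$. For all large $t$ and all positive integers with $\mathcal C(n_1,\dots,n_\ell)\ge t$, there is a network $h$ of widths at most*
$$\big(Cn_1,\ \dots,\ Cn_{\ell-1},\ Cn_\ell\log(2n_\ell)\big)$$
*such that $\sup_{Q_t}|h-u(t,\cdot)|\le\epsilon$. For $\ell\ge2$, the error bound holds on all of $\mathbb R^d$.*

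Taking equal widths and using Theorem 1, we find that the least total number $N_\ell(t)$ of neurons at accuracy $\epsilon<1/2$ satisfies
$$c\,t^{e}\le N_\ell(t)\le C\,t^{e}\log t,\qquad e=\frac1{2(\ell-1)+1/\beta}.$$
These are the exponents listed in the Introduction.

**Proof of Theorem 2.** It suffices to obtain an error bounded by a fixed multiple of $\epsilon$, for $\epsilon<1$. Write $x=\rho\omega$ with $|\omega|=1$, and put $\sigma=R-\rho$.

**Case 1: one hidden layer.** The function $1-U(\zeta(\omega)-\sigma)$ is continuous on $[-\infty,\infty]\times S^{d-1}$ and vanishes at $\sigma=+\infty$. It is therefore a uniform limit of finite sums of products $G(\sigma)\mathcal Y(\omega)$, where $G$ is a profile and $\mathcal Y$ is a spherical harmonic. By (3), it suffices to approximate one such product to any fixed accuracy with $CR^\beta\log R$ neurons.

Take $\mathbf g$ from Lemma 3 with $\kappa=0$, and put $g=\mathbb E\mathbf g$. Let $\theta$ be uniform on $S^{d-1}$ and independent of $\mathbf g$, and set
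$$X(x)=R^\alpha\,\mathcal Y(\theta)\,\mathbf g(R-\theta\cdot x).$$
For large $R$, both $X$ and $G(\sigma)$ vanish when $\rho\le R/2$. For $R/2\le\rho\le2\sqrt d\,R$, which covers the rest of $Q_t$, the Funk–Hecke formula gives
$$\mathbb EX=R^\alpha\mathcal Y(\omega)\int_0^1g(\sigma+\rho v)\,v^{\alpha-1}A(v)\,dv,\qquad A(v)=c_d\,P(1-v)(2-v)^{\alpha-1}.$$
Here $c_d>0$, and $P$ is a polynomial with $P(1)=1$. The range $v>1$ contributes nothing, because there $\sigma+\rho v\ge R>s_0$.

The series $A(v)=\sum_ka_kv^k$ converges for $|v|<2$, and $a_0>0$. Integrating term by term and using $I_0^{\alpha+k}g=I_0^kG$, we get
$$\mathbb EX=\mathcal Y(\omega)\Big(\frac R\rho\Big)^\alpha\Big[a_0\Gamma(\alpha)G(\sigma)+\int_0^1G(\sigma+\rho v)\,b(v)\,dv\Big],$$
where
$$b(v)=\sum_{k\ge1}a_k\frac{\Gamma(\alpha+k)}{\Gamma(k)}v^{k-1}$$
is continuous on $[0,1]$.

Since $G'$ has compact support, the following estimates hold uniformly:
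$$\int_0^1G(\sigma+\rho v)b(v)\,dv=G(-\infty)\int_0^{(1-R/\rho)_+}b(v)\,dv+O(1/R),$$
$$\big((R/\rho)^\alpha-1\big)G(\sigma)=G(-\infty)\big(\min(1,R/\rho)^\alpha-1\big)+O(1/R).$$
Consequently, on $Q_t$,
$$\frac{\mathbb EX(x)}{a_0\Gamma(\alpha)}=G(\sigma)\mathcal Y(\omega)+\Xi(x/R)+O(1/R),$$
where $\Xi$ is continuous, vanishes on $B_1$, and does not depend on $R$. By universal approximation [2], a number of neurons independent of $R$ removes $\Xi$ to the required accuracy.

The variable $r=\rho(1-\theta\cdot\omega)$ satisfies the hypothesis of Lemma 3(4) with $T=R$. Both $X$ and $\mathbb EX$ are $CR^\alpha$-Lipschitz, so it suffices to control the sampling error on a net of $R^C$ points. Take $N=CR^\beta\log R$ independent copies of $X$. By (1) and Markov's inequality, with positive probability their mean has the required accuracy and uses at most $CN$ neurons. This proves Case 1.

**Case 2: at least two hidden layers.** Choose a profile $0\le G\le1$ within $\epsilon$ of $s\mapsto1-U(-s)$, and take $\eta$ from Lemma 6. By (3), for large $t$,
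$$\big|1-u(t,x)-G(\sigma-\zeta(\omega))\big|\le2\epsilon.$$

*Step 1: local coordinates.* Consider a grid of cubes of side $\lambda R$, where $\lambda>0$ is a small constant. Let $P$ be a cube within distance $\lambda R$ of a point $Re$, with $|e|=1$. Let $x'\in\mathbb R^{d-1}$ be the component of $x$ orthogonal to $e$, and let $m_P=\min_P(R+x\cdot e)$. Define the affine functions
$$W=\frac{R+x\cdot e}{m_P},\qquad Y^0=\frac{x'}{\sqrt{m_P}},\qquad Z^0=R-x\cdot e-\zeta(e).$$
On $P$ we have
$$Z^0-\frac{|Y^0|^2}W=\frac{R^2-|x|^2}{R+x\cdot e}-\zeta(e)=(1+O(\lambda))\,\sigma-\zeta(\omega)+O(\lambda).$$
Since $G'$ has compact support, we can fix $\lambda$ so that, on $P$,
$$1\le W\le1+\eta,\qquad|Y^0|/W\le\sqrt R,\qquad\big|1-u-G\big(Z^0-|Y^0|^2/W\big)\big|\le3\epsilon.\tag{5}$$

*Step 2: folding.* Put $\delta_0=\sqrt R$ and $\delta_j=\delta_{j-1}/n_j$ for $1\le j<\ell$. Define
$$\varphi_j(v)=\operatorname{dist}(v,2\delta_j\mathbb Z),\qquad\psi_j(v)=v^2-\varphi_j(v)^2.$$
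Both functions are continuous and piecewise linear, with breakpoints in $\delta_j\mathbb Z$. On $P$, set
$$Y_i^j=W\varphi_j\big(Y_i^{j-1}/W\big),\qquad Z^j=Z^{j-1}-\sum_{i=1}^{d-1}W\psi_j\big(Y_i^{j-1}/W\big).$$
Then $|Y_i^j|/W\le\delta_j$, and
$$Z^j-|Y^j|^2/W=Z^{j-1}-|Y^{j-1}|^2/W.\tag{6}$$

By positive homogeneity of the ReLU, $Y^j$ and $Z^j$ are linear combinations of $W$, $Z^{j-1}$ and the neurons
$$\big(Y_i^{j-1}-k\delta_jW\big)_+,\qquad|k|\le n_j.$$
A scalar passes through a layer using two neurons. Hence step $j$ takes one layer of width $Cn_j$. These network formulas extend $Y^j$ and $Z^j$ to all of $\mathbb R^d$.

After the last step, on $P$,
$$|Y^{\ell-1}|^2\le\frac{4dR}{(n_1\cdots n_{\ell-1})^2}\le T:=8d\,n_\ell^{1/\beta}.$$
Let $H$ be the network from Lemma 6 for this $T$. It has at most $Cn_\ell\log(2n_\ell)$ neurons. By (5) and (6), $H(Z^{\ell-1},Y^{\ell-1},W)$ is within $4\epsilon$ of $1-u$ on $P$.

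*Step 3: localization.* Put $J=\lceil d/\epsilon\rceil$. Let $P^-$ be the cube obtained by moving each face of $P$ inward by $\lambda R/(3J)$. Let $D_P(x)$ be the $\ell^1$ distance from $x$ to $P^-$. It is a sum of $2d$ first-layer neurons and can be carried through later layers. Define
$$h_P=(1-MD_P)_+-H\big(Z^{\ell-1}+MD_P,\ Y^{\ell-1},\ W\big).$$
For every $M>0$ we have $|h_P|\le2$ on $P$ and $|h_P-u|\le4\epsilon$ on $P^-$.

Outside the interior of $P$, the function $D_P$ is bounded below by a positive multiple of $1+|x|$, while all network features grow at most linearly. By the last assertion of Lemma 6, $h_P$ vanishes there once $M$ is large.

For the remaining cubes inside $B_R$, put $h_P=(1-MD_P)_+$. For the remaining cubes outside $B_R$, put $h_P=0$. By (3), these have the same properties for large $t$.

The sum $\sum_Ph_P$ has a bounded number of nonzero terms. Its error is at most $4\epsilon$ on $\bigcup_PP^-$, and at most $3$ everywhere.

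*Step 4: averaging.* Repeat the construction for the $J$ grids shifted by $(k\lambda R/J)(1,\dots,1)$, $0\le k<J$, and average the results. Each coordinate of a point is within $\lambda R/(3J)$ of a grid value for at most one $k$. So the point lies outside $\bigcup_PP^-$ for at most $d$ of the grids.

The error of the average is therefore at most $4\epsilon+3d/J\le7\epsilon$ on $\mathbb R^d$. Placing the subnetworks in parallel multiplies the widths by a constant. ∎

### 4.3 Approximation in high dimensions

In this subsection $d\ge3$, and $u_0$ is radial and nonincreasing with $\mathbf 1_{B_1}\le u_0\le\mathbf 1_{B_2}$. The solution remains radial and nonincreasing. **All constants are now independent of $d$ and $u_0$.** We first replace (3) by an estimate that is uniform in the dimension.

**Lemma 7.** *For $\delta\in(0,1)$ there is $C_\delta$ such that, for $t\ge C_\delta\,d\log d$,*
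$$u(t,x)\ge1-\delta\ \text{ if }|x|\le2t-C_\delta\,d\log t,\qquad u(t,x)\le\delta\ \text{ if }|x|\ge2t+C_\delta.$$

**Proof of Lemma 7.** The upper bound follows by comparison with the supersolutions $e^{2t+2-\theta\cdot x}$, $|\theta|=1$.

For the lower bound, let $v$ solve the one-dimensional equation with datum $\mathbf 1_{[-1/2,1/2]}$. Its front lies at $2\tau-\frac32\log\tau+O(1)$ at time $\tau$ [23]. Hence $v(\tau,x_1)\ge1/2$ for $|x_1|\le2\tau-2\log\tau$ and $\tau\ge\tau_0$.

Let $k(\tau,x')$ solve the heat equation in $\mathbb R^{d-1}$, starting from the indicator of the centered cube of side $d^{-1/2}$. Since $0\le k\le1$, the product $vk$ is a subsolution of (2), and initially it lies below $u_0$. After increasing $\tau_0$, we also have
$$k(\tau,0)\ge\big(c/\sqrt{d\tau}\big)^{d-1}\ge\tau^{-2d}\qquad\text{for }\tau\ge\max(d,\tau_0).$$

Take $T=2d\log t+\log(4/\delta)$ and $\tau=t-T\ge t/2$. By radial symmetry, $u(\tau,\cdot)\ge t^{-2d}/2$ on the ball $B=B_{2\tau-2\log\tau}$.

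Let $y'=y(1-y)$ with $y(0)=t^{-2d}/2$, so that $y(T)\ge1-\delta/2$. The function $y(s)\,e^{s\Delta}\mathbf 1_B$ is again a subsolution. By Chebyshev's inequality, for $x\in B$,
$$u(t,x)\ge(1-\delta/2)\Big(1-\frac{2dT}{\operatorname{dist}(x,\partial B)^2}\Big).$$
This is at least $1-\delta$ when $\operatorname{dist}(x,\partial B)\ge2\sqrt{dT/\delta}$, which proves the lemma. ∎

**Theorem 3.**

*(a) There is an absolute constant $c>0$ such that, for all $d\ge3$ and $t\ge2$, every ridge sum $h$ with $n$ terms and $\sup_{B_{3t}}|h-u(t,\cdot)|\le1/4$ satisfies*
$$n\ge\Big(\frac{c\,t}{d^2\log t}\Big)^{d-2}.$$

*(b) For $\epsilon\in(0,1)$ and $t\ge C_\epsilon\,d\log d$, a three-layer ReLU network with at most $C_\epsilon\,d^{3/2}\sqrt t$ neurons approximates $u(t,\cdot)$ within $\epsilon$ on $Q_t$.*

For example, at $t=Cd^2\log d$ with $C$ large, accuracy $1/4$ requires at least $2^d$ neurons with two layers, for any continuous activation and any weights. With three layers, $O(d^{5/2}\sqrt{\log d})$ neurons suffice.

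**Proof of Theorem 3.** (a) We may assume $ct\ge d^2\log t$. For small $c$, Lemma 7 then applies with $\delta=1/8$.

Let $\bar h$ be the spherical mean of $h(3t\,\cdot)$, as in Lemma 2. There are points $s_-,s_+\in[1/4,1/2]$ with
$$|s_+-s_-|\le C\,\frac{d\log t}t,\qquad\bar h(s_-)\ge\frac58,\qquad\bar h(s_+)\le\frac38.$$
A polynomial within $1/16$ of $\bar h$ on $[1/9,3/4]$ is bounded by $2$ there, and changes by at least $1/8$ between $s_-$ and $s_+$. By Bernstein's inequality for the derivative of a polynomial, its degree exceeds $m=\lfloor c_1t/(d\log t)\rfloor$, where $c_1$ is absolute.

Lemma 2 therefore gives $n(C_0d/m)^{d-2}\ge1/256$. This proves (a).

(b) Duhamel's formula and the bound $\|\nabla e^{s\Delta}f\|_\infty\le s^{-1/2}\|f\|_\infty$ give $|\nabla u(t,\cdot)|\le C$ for $t\ge1$.

Write $u(t,x)=F(|x|^2)$, and put $\tilde F(s)=F(\max(s,t^2))$. Then $\tilde F$ is monotone and $(C/t)$-Lipschitz. By Lemma 7, it is within $\epsilon/3$ of $F$.

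In the first hidden layer, interpolate each $x_i^2$ linearly on $[-3t,3t]$ with mesh $c\sqrt{\epsilon t/d}$. This uses $Cd^{3/2}\sqrt{t/\epsilon}$ neurons and approximates $|x|^2$ within $c^2\epsilon t/4$. The resulting change in $\tilde F$ is at most $\epsilon/3$.

In the second hidden layer, approximate the monotone function $\tilde F$ within $\epsilon/3$, using $C/\epsilon$ neurons. ∎

## 5 Conclusions

The quantity $(n_1\cdots n_{\ell-1})^2n_\ell^{1/\beta}$ determines, up to a logarithm, the latest time at which a network can resolve a spreading Fisher–KPP front. Every hidden layer except the last contributes the square of its width, and only the exponent of the last depends on the dimension. The third layer used in [1] thus gives a polynomial saving already in the plane, and an exponential saving in high dimensions.

Three questions remain open:

1. Is the logarithmic factor in Theorem 2 necessary?
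2. What are the sharp exponents in heterogeneous media? Theorem 1(a) is independent of the medium, but our constructions use the spherical shape in (3).
3. Can a training algorithm find networks of the optimal size?

## Appendix

Let $\mathcal V_k\subset L^2(B_1)$ consist of the polynomials of degree at most $k$ that are orthogonal to all polynomials of degree less than $k$. Let $\mathsf C_k=C_k^{d/2}$ be the Gegenbauer polynomial. We use the following classical facts; see [9].

- **(F1)** For $|\theta|=1$, the function $\mathsf C_k(\theta\cdot x)$ lies in $\mathcal V_k$. Every continuous ridge function in direction $\theta$ has an $L^2(B_1)$ expansion in these functions.
- **(F2)** The $L^2(B_1)$ inner product of $\mathsf C_k(\theta\cdot x)$ and $\mathsf C_k(\theta'\cdot x)$ is $\nu_k\mathsf C_k(\theta\cdot\theta')$, for a constant $\nu_k>0$.
- **(F3)** For normalized measure on $S^{d-1}$, the kernel $\mathsf C_k(\theta\cdot\theta')$ is the reproducing kernel of the space $\mathcal H_k$ of restrictions of homogeneous polynomials of degree $k$. Its diagonal value is $N_k=\dim\mathcal H_k=\binom{k+d-1}{d-1}$.

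### A. Proof of Lemma 1

Let $B=B_{1/8}$, and let $\theta_1,\dots,\theta_n$ be the directions of $h$. For each $k$, choose a real orthonormal basis of the span of the functions $\mathsf C_k(8\theta_i\cdot y)$ in $L^2(B)$. It has at most $n$ elements. Let $\mathcal E$ be the union of these bases, with each element extended by zero.

By (F1), $\mathcal E$ is orthonormal. Every translate $h(x+\cdot)$ is a ridge sum with the same directions, so its restriction to $B$ lies in the closed span of $\mathcal E$. Hence
$$\int h\tau=\frac1{|B|}\int_{\operatorname{supp}\tau+B}\ \sum_{f\in\mathcal E}\langle h(x+\cdot),f\rangle\,\langle\tau(x+\cdot),f\rangle\,dx.$$
Apply Cauchy–Schwarz in $(x,f)$. Use Bessel's inequality for the factor containing $h$, and Plancherel's theorem for the factor containing $\tau$. This gives the asserted inequality with
$$a(\xi)=(2\pi)^{-d}|B|^{-1}\sum_{f\in\mathcal E}|\hat f(\xi)|^2.$$

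By Plancherel's theorem, the elements of degree $k<10A$ contribute at most $CnA$ to $\int a$.

An element of degree $k\ge10A$ is orthogonal to the Taylor polynomial of $e^{-i\xi\cdot y}$ of degree $k-1$. For $|\xi|\le A$ it therefore satisfies
$$|\hat f(\xi)|\le|B|^{1/2}A^k/k!\le|B|^{1/2}(e/10)^k.$$
These elements contribute at most $CnA^d\sum_{k\ge10A}(e/10)^{2k}\le Cn$ to $\int_{|\xi|\le A}a$. ∎

### B. Proof of Lemma 2

Use normalized measure on $B_1$, under which $s=|x|^2$ has density $\frac d2s^{d/2-1}$. Let $p_j$ be the orthonormal polynomials for this density, and write $\bar h=\sum_jb_jp_j$. By (F1), the component of $h$ in $\mathcal V_{2j}$ has the form
$$h_{2j}(x)=\sum_ic_i\,\mathsf C_{2j}(\theta_i\cdot x).$$
Let $E$ be its restriction to the unit sphere.

The function $\int\mathsf C_{2j}(\theta\cdot x)\,d\theta$ is a radial element of $\mathcal V_{2j}$. By (F2) and (F3), its squared norm is $\nu_{2j}$, so it equals $\pm\sqrt{\nu_{2j}}\,p_j(|x|^2)$. The same facts give
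$$\|h_{2j}\|^2=\nu_{2j}\int E^2\,d\theta,\qquad b_j^2=\nu_{2j}\Big(\int E\,d\theta\Big)^2.$$

The elements of $\mathcal H_j$ that vanish at every $\theta_i$ form a subspace of codimension at most $n$. Let $q$ be $N_j^{-1}$ times the sum of the squares of an orthonormal basis of this subspace. Then
$$q\in\mathcal H_{2j},\qquad q(\theta_i)=0,\qquad0\le q\le1,\qquad\int(1-q)\,d\theta\le n/N_j.$$
By (F3), $\int Eq=\sum_ic_iq(\theta_i)=0$. Thus $\int E=\int E(1-q)$, and Cauchy–Schwarz yields
$$b_j^2\le\frac n{N_j}\,\|h_{2j}\|^2.\tag{7}$$

The inequality of Erdélyi, Magnus and Nevai [24] states that the orthonormal polynomials $P_j$ for the weight $(1-x)^a(1+x)^b$, with $a,b\ge-1/2$, satisfy
$$(1-x)^{a+1/2}(1+x)^{b+1/2}P_j(x)^2\le\frac{2e}\pi\big(2+\sqrt{a^2+b^2}\big)\quad\text{on }[-1,1].$$
With $a=0$, $b=d/2-1$ and $x=2s-1$, it gives $p_j(s)^2\le C\,3^{d-2}$ on $[1/9,3/4]$, with $C$ absolute. Moreover,
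$$\sum_{j>m}\frac1{N_j}\le(d-1)!\sum_{j>m}j^{1-d}\le(d/m)^{d-2},\qquad\sum_j\|h_{2j}\|^2\le4.$$

By (7) and Cauchy–Schwarz, the series for $\bar h$ converges uniformly on $[1/9,3/4]$, and there
$$\Big|\sum_{j>m}b_jp_j\Big|^2\le4C\,n\,(3d/m)^{d-2}.$$
Take $P=\sum_{j\le m}b_jp_j$. ∎

### C. Proof of Lemma 3

Write $G=k*G_0$, with $\operatorname{supp}G_0'\subset[-s_1,s_1]$. Put $j=\lceil\alpha\rceil$ and
$$g=I_\kappa^{j-\alpha}(\kappa-\partial_s)^jG_0.$$
Then $I_\kappa^\alpha g=G_0$, and $g$ vanishes on $[s_1,\infty)$. Both $g$ and $g'$ are bounded on $[-2s_1-1,\infty)$, uniformly in $\kappa$.

If $\alpha$ is an integer, then $g=\kappa^\alpha G_0(-\infty)$ on $(-\infty,-s_1]$. Otherwise $j-\alpha=1/2$, and for $s<-2s_1-1$ differentiation under the integral gives
$$g'(s)=\frac1{\Gamma(-\alpha)}\int G_0'(v)\,(v-s)^{-\alpha-1}e^{-\kappa(v-s)}\,dv.$$
In this case too, the definition of $g$ gives $g(-\infty)=\kappa^\alpha G_0(-\infty)$.

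Put $\nu=1/2$ if $d=2$, and $\nu=3/2$ if $d\ge3$. In all cases,
$$|g'(s)|\le C(1+|s|)^{-\nu-1},\qquad|g(s)|\le C\kappa^\alpha+C(1+|s|)^{-\nu}.\tag{8}$$

Let $\vartheta$ be uniform on $[0,1)$, and define
$$\mathbf g=k*\lfloor g+\vartheta\rfloor.$$
We have $\mathbb E\lfloor g+\vartheta\rfloor=g$ and $\mathbb E|\lfloor g+\vartheta\rfloor|=|g|$. The first identity proves item 1. Item 2 follows from the boundedness of $g$, once $s_0\ge s_1$ is chosen large enough to allow for the support of $k$.

By the area formula, the expected number of points in an interval at which $g+\vartheta$ is an integer equals the integral of $|g'|$ over that interval. Each jump of $\lfloor g+\vartheta\rfloor$ occurs at such a point and produces two breakpoints of $\mathbf g$. Thus (8) proves item 3.

Finally,
$$\mathbb E\,\mathbf g(s)^2\le C\,(k*|g|)(s)\le C\big(\kappa^\alpha+(1+|s|)^{-\nu}\big)\mathbf 1_{s\le s_0}.$$
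If $d\ge3$, then $(1+|s|)^{-\nu}$ is integrable and $\kappa^\alpha\le1/T$. Therefore
$$\mathbb EX^2\le C(1+C_1)T^{2\alpha-1}=C(1+C_1)T^{d-2}.$$

If $d=2$, put $L=(s_0-\sigma)_+$. Since $1+|s|\ge c(s_0-s)$ for $s\le s_0$,
$$\mathbb EX^2\le CT\Big(\kappa^{1/2}+C_1T^{-1/2}\int_0^L\frac{dr}{\sqrt{r(L-r)}}\Big)\le C(1+C_1)T^{1/2}.$$
Together with $|X|\le CT^\alpha\le CT^\beta$, this proves item 4. ∎
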